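\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}

\newcommand{\head}[1]{\par\medskip\noindent{\bf #1~}}
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}

\title{\LARGE \bf Type-I Turing Instability with Any Number of Molecules:
Conditions for Assigning the Unstable and Dominant Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some molecules of a reaction-diffusion system are immobile, a Turing
instability selects a finite wavelength only if it is of Type-I. Miyazako, Hori
and Hara characterized this instability for one diffuser and at most three
molecules. We treat linearized systems of $n$ molecules with $r$ diffusers and
obtain three results.
(i) Their condition is extended to every $n$ and $r$, with the wavenumber treated
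as a continuous variable.
(ii) For any given distinct diffusion coefficients of the diffusers, we determine
all bounded sets of unstable wavenumbers, and all sets of dominant modes, that a
stable Jacobian can produce. Disjoint bands can be placed exactly, at arbitrary
positions, if and only if there are at most $\lfloor r(2n-r)/4\rfloor$ of them.
(iii) With one diffuser and a sufficiently long domain, every such set of modes is
obtained by tuning the equation of the diffuser alone, whenever the non-diffusers
form a stable and controllable subsystem.
Two examples with integer coefficients illustrate the results.
\end{abstract}

\section{Introduction}
Diffusion can destabilize a stable chemical equilibrium and thereby create a
spatial pattern \cite{Turing}. In engineered cell populations most molecules stay
inside the cells, and often only one signal diffuses \cite{Hsia}. The fastest
growth may then occur in the limit of zero wavelength. Miyazako, Hori and Hara
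\cite{MHH} called an instability Type-I when a finite mode grows fastest. For a
single diffuser, they proved that this is impossible with two molecules, and their
main theorem gives a necessary and sufficient condition for three. The
three-molecule circuits were studied further in \cite{HMKH}.

\smallskip
Much is known about whether a system has some unstable mode. Conditions based on
unstable subsystems appear in \cite{SMM,ASY,VC,MCAM}, and a test by semidefinite
programming in \cite{HM}. The closest design result is due to Villar-Sep\'ulveda,
Champneys and Krause \cite{VCK}. Given a non-scalar diagonalizable diffusion
matrix with positive eigenvalues, they construct a stable Jacobian with a
stationary instability and, for $n\ge3$, one with a wave instability. They also
discuss how to tune the wavelength. In control theory, the number of stable
intervals of a scalar gain has been bounded in \cite{GP,BMM}. Duan, Chen and Huang
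\cite{DCH} construct matrix pencils of order $n$ with about $n/2$ stable
intervals, with the coupling matrix as part of the design.

\smallskip
These works leave open which combinations of modes a system of a given size can
select when its diffusion coefficients are fixed. We answer this question through
the following results.
\begin{itemize}
\item[(i)] We give a necessary and sufficient condition for Type-I instability,
with continuous wavenumber, for $n$ molecules and $r$ diffusers (Theorem 1). It
reduces to the main theorem of \cite{MHH} when $(n,r)=(3,1)$. This step uses
classical tools.
\item[(ii)] Our main result (Theorem 2) shows that, for given distinct diffusion
coefficients of the diffusers, the positions, widths and order of the stationary
and wave bands are completely free. Only their numbers are restricted. This yields
all possible sets of dominant modes (Corollary 1).
\item[(iii)] For one diffuser, we determine which controllable circuits of
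non-diffusers can be made Type-I unstable by choosing the equation of the
diffuser. If the circuit is stable and the domain is long, every set of modes in
(ii) can be selected in this way (Theorem 3).
\end{itemize}
For instance, making $m$ prescribed, pairwise non-adjacent modes the dominant ones
takes exactly $2m+1$ molecules with one diffuser. The minimal number three found in
\cite{MHH} is the case $m=1$. If all molecules diffuse at distinct rates, it takes
exactly $\lceil2\sqrt m\,\rceil$.

\smallskip
Section 2 sets up the model, and Section 3 defines bands and dominant modes.
Section 4 describes the possible root loci. The theorems are stated in Section 5
and illustrated in Section 6, and Section 7 concludes. The two longer proofs are in
the appendices.

\smallskip
We write $j:=\sqrt{-1}$, $\mathbb N:=\{1,2,\dots\}$, and $|X|$ for the determinant
of a matrix $X$. A polynomial or matrix is Hurwitz if all its roots or eigenvalues
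have negative real part. Roots are counted with multiplicity unless stated
otherwise. A compact interval may be a single point.

\section{Polynomial Formulation of Reaction-Diffusion Systems}
This section reduces the linearized system to a polynomial in two variables and
collects the facts used to study it.

\subsection{Systems with $r$ diffusers}
Let $1\le r\le n$ and $\mu_1,\dots,\mu_r>0$. We consider
\begin{align}
\frac{\partial\bm x}{\partial t}=\bm F(\bm x)+D\frac{\partial^2\bm x}{\partial\xi^2},
\qquad D:=\mathrm{diag}(0,\dots,0,\mu_1,\dots,\mu_r)\in\R^{n\times n},
\label{model}
\end{align}
for $\xi\in[0,L]$ with Neumann boundary conditions. Let $A$ be the Jacobian of
$\bm F$ at a homogeneous equilibrium. Its upper left block $\tilde A$ of order
$n-r$ describes the non-diffusers. We allow any real matrix $A$. Each one occurs at
a positive equilibrium, for example with $F_i(\bm x)=x_i\sum_lA_{il}(x_l-1)$.

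\smallskip
The poles of the $k$-th mode $\cos(k\pi\xi/L)$, $k=0,1,2,\dots$, are the roots of
$p(\lambda_k,\cdot)$, where
\begin{align}
p(\lambda,s):=|sI-A+\lambda D|,\qquad\lambda_k:=(k\pi/L)^2 .
\label{charpoly}
\end{align}
For $r=1$ these roots lie on the usual root locus of $|sI-\tilde A|/|sI-A|$
\cite{MHH}. We keep the term root locus for all $r$.

\subsection{Hurwitz determinants}
Let $f(s)=s^m+c_1s^{m-1}+\dots+c_m$ have roots $s_1,\dots,s_m$. Put $c_0=1$, and
$c_i=0$ for $i<0$ or $i>m$. Define
\[
\Delta_\ell[f]:=\det(c_{2l-i})_{i,l=1}^{\ell},\qquad
\Delta_0=\Delta_{-1}:=1,\qquad\Delta[f]:=\Delta_{m-1}[f].
\]
Facts (F1)--(F3) below are classical \cite[Ch.~XV]{Gantmacher}, and (F4) is read
off from the determinant.
\begin{itemize}
\item[(F1)] A real $f$ is Hurwitz if and only if $\Delta_1,\dots,\Delta_m>0$.
\item[(F2)] $\Delta[f]=\prod_{i<l}(-s_i-s_l)$ (Orlando's formula).
\item[(F3)] If $(c_1-c_3z+c_5z^2-\cdots)/(1-c_2z+c_4z^2-\cdots)=\sum_{i\ge0}h_iz^i$,
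then $\Delta_{2\ell-1}=\det(h_{i+l})_{i,l=0}^{\ell-1}$ and
$\Delta_{2\ell}=\det(h_{i+l+1})_{i,l=0}^{\ell-1}$.
\item[(F4)] In each monomial of $\Delta_\ell$, the indices of the factors $c_i$ add
up to $\ell(\ell+1)/2$, and exactly $\lceil\ell/2\rceil$ of them are odd.
\end{itemize}
We often use three consequences of (F2) for real $f$. If $f$ is Hurwitz, then
$f(0)>0$ and $\Delta[f]>0$. If no root has positive real part, both numbers are
non-negative. If a root lies on the imaginary axis, one of them is zero.

For a polynomial $p(\lambda,s)$ that is monic in $s$, we take $\Delta[p]$ with
respect to $s$, so that it is a polynomial in $\lambda$.

\section{Definitions of Dominant Modes and Unstable Bands}
We first recall Type-I instability from \cite{MHH}, and then define the objects to
be assigned. The growth rate is
\[
g(\lambda):=\max\{\re[s]\mid p(\lambda,s)=0\},
\]
which is continuous in $\lambda$. As in \cite{MHH}, mode $k$ is called unstable if
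$g(\lambda_k)\ge0$.

\head{Definition 1.}
{\it The system (\ref{model}) is Type-I Turing unstable if $A$ is Hurwitz and
$\sup_kg(\lambda_k)$ is non-negative and attained. The modes attaining it are
called dominant. The system is Type-I in the continuum sense if the same holds with
$\sup_{\lambda\ge0}g(\lambda)$.}

\medskip
The continuum sense is the idealization of a long domain, and it is the one
described by the conditions in \cite[Section 5]{MHH}.

Let $A$ be Hurwitz and put $U:=\{\lambda\ge0\mid g(\lambda)\ge0\}$. Each zero of
$g$ is a root of $p(\lambda,0)\Delta[p](\lambda)$, and this polynomial is positive
at $\lambda=0$. Hence $U$ is a finite union of closed intervals in $(0,\infty)$.

\head{Definition 2.}
{\it A band is a bounded connected component of $U$. It is stationary if it
contains a root of $p(\lambda,0)$, that is, if the root locus meets the origin in
it. Otherwise it is a wave band.}

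\section{Characterization of the Possible Root Loci}
In this section we identify the polynomials of the form (\ref{charpoly}) and find a
constraint that they all obey. The top form of a polynomial in $(\lambda,s)$ is its
homogeneous part of highest total degree. For $m\ge r$, let $\mathcal P_m$ be the
set of real polynomials that have degree $r$ in $\lambda$ and top form
\[
s^{m-r}(s+\mu_1\lambda)\cdots(s+\mu_r\lambda).
\]
For $p\in\mathcal P_m$ we write the coefficient of $\lambda^r$ as
$\mu_1\cdots\mu_r\,q(s)$. Then $q$ is monic of degree $m-r$.

The first lemma is a determinantal representation of an elementary kind; see
\cite{Plestenjak} for a related construction.

\head{Lemma 1.}
{\it The polynomial (\ref{charpoly}) lies in $\mathcal P_n$, with
$q(s)=|sI-\tilde A|$. If $\mu_1,\dots,\mu_r$ are distinct, every element of
$\mathcal P_n$ has the form (\ref{charpoly}) for some real $A$.}

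\head{Proof.}
The first claim follows by expanding the determinant. For the second, reorder the
molecules so that the diagonal of $sI+\lambda D$ is $z_i=s+\mu_i\lambda$ for
$i\le r$ and $z_i=s$ for $i>r$. Let $A$ have ones on the subdiagonal and zeros
below it. Then $p$ is a sum over all families of disjoint blocks
$\{i,i+1,\dots,l\}$. Each block contributes a factor $-A_{il}$, and each uncovered
index $t$ a factor $z_t$. The homogeneous part of degree $n-w$ is therefore
\[
-\sum_{i=1}^{n-w+1}A_{i,i+w-1}B_i+(\text{terms involving only shorter blocks}),
\qquad B_i:=\prod_{t<i}z_t\prod_{t\ge i+w}z_t .
\]
All these terms are forms of degree $n-w$ with degree at most $r$ in $\lambda$.
Such forms make up a space of dimension $\rho+1$, where $\rho=\min(r,n-w)$.

For $i\le\rho$, the form $z_i$ divides $B_l$ for all $l>i$. It does not divide
$B_i$, because it is not proportional to any other $z_t$. Hence
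$B_1,\dots,B_{\rho+1}$ are linearly independent and span that space. We can thus
match the homogeneous parts of any element of $\mathcal P_n$ successively for
$w=1,\dots,n$.
\fin

For $m\ge r$ we define
\begin{align}
S:=\Big\lfloor\frac r2\Big\rfloor,\qquad
W_m:=\sum_{i=1}^r\Big\lfloor\frac{m-i}2\Big\rfloor,\qquad
N_m:=\sum_{i=1}^r(m-i).
\end{align}
The next lemma shows that some roots of $\Delta[p]$ always lie at negative
$\lambda$, where they cannot produce a band.

\head{Lemma 2.}
{\it Let $p\in\mathcal P_m$ and let $p(0,\cdot)$ be Hurwitz.

\noindent{\rm(a)} As $\lambda\to\infty$, $r$ roots of $p(\lambda,\cdot)$ are
$-\mu_i\lambda(1+o(1))$, and the others tend to the roots of $q$.

\noindent{\rm(b)} $\deg\Delta[p]\le N_m$, and the coefficient of $\lambda^{N_m}$ is
a positive multiple of $\Delta[q]$.

\noindent{\rm(c)} $\Delta[p]$ has at least $N_m-2W_m$ roots in $(-\infty,0)$. Hence
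it has at most $2W_m$ other complex roots.}

\head{Proof.}
As $\lambda\to\infty$ we have, locally uniformly,
\[
\lambda^{-m}p(\lambda,\lambda z)\to z^{m-r}\prod_i(z+\mu_i),\qquad
\lambda^{-r}p(\lambda,s)\to\mu_1\cdots\mu_r\,q(s).
\]
This gives (a). Exactly $\binom r2+r(m-r)=N_m$ factors in (F2) contain a large
root, which gives (b).

For (c), use (F3) to obtain a real symmetric polynomial matrix $H(\lambda)$ whose
leading principal minors are the $\Delta_\ell[p]$ with $1\le\ell\le m-1$ and
$m-\ell$ odd. Then $|H|=\Delta[p]$, and $H(0)$ is positive definite by (F1). The
number of these indices with $\ell\le r$ is $\nu:=N_m-2W_m$.

By (F4) and (F1), for $\ell\le r$ and $|\lambda|\to\infty$,
\[
\lambda^{-\ell(\ell+1)/2}\Delta_\ell[p]\to\Delta_\ell\Big[\prod_i(s+\mu_i)\Big]>0 .
\]
So for large negative $\lambda$ the first $\nu$ leading minors of $H$ have the
signs $-,+,-,\dots$. The leading block of order $\nu$ is then negative definite,
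and $H(\lambda)$ has at least $\nu$ negative eigenvalues. Thus at least $\nu$ of
the ordered eigenvalues of $H$ vanish somewhere in $(-\infty,0)$. At each point,
the order of vanishing of $|H|$ is at least $\dim\ker H$. This proves (c).
\fin

\section{Conditions for Type-I Instability and Mode Assignment}
We begin with a test for a given system. We then determine which modes can be
selected, first when all of $A$ is free and then when the non-diffusers are given.

\subsection{Necessary and sufficient condition for every $n$}
Let $\beta$ be the maximum of $0$ and the real parts of the eigenvalues of
$\tilde A$. Put $p_\beta(\lambda,s):=p(\lambda,s+\beta)$ and
\[
G:=\Delta[p_\beta]\quad(r=1),\qquad
G:=p(\cdot,\beta)\,\Delta[p_\beta]\quad(r\ge2).
\]
If $A$ is Hurwitz, then $G(0)>0$, and we define $\tau_i$ by
$-\lambda G'(\lambda)/G(\lambda)=\sum_{i\ge1}\tau_i\lambda^i$. We write
$\mathrm{sig}$ for the number of positive minus the number of negative eigenvalues.
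Detecting loss of stability by such a polynomial is a standard device
\cite{Bialas,STA}.

\head{Theorem 1.}
{\it The system (\ref{model}) is Type-I in the continuum sense if and only if $A$
is Hurwitz and $G$ has a positive root. For Hurwitz $A$, the latter is equivalent to
\begin{align}
\mathrm{sig}\,(\tau_{i+l-1})_{i,l=1}^{\deg G}
+\mathrm{sig}\,(\tau_{i+l})_{i,l=1}^{\deg G}>0 .
\label{sig}
\end{align}}

\head{Proof.}
Let $A$ be Hurwitz. Lemma 2(a) gives
$\beta=\max\{0,\lim_{\lambda\to\infty}g(\lambda)\}$. So the supremum of $g$ is
non-negative and attained exactly when $g(\lambda)\ge\beta$ for some $\lambda>0$.

Since $g(0)<\beta$, this implies that $g=\beta$ at some $\lambda>0$, where
$p(\lambda,\beta)\Delta[p_\beta](\lambda)=0$. Conversely, $p_\beta(\lambda,\cdot)$
is not Hurwitz at a positive root of this product, so $g\ge\beta$ there. For $r=1$,
the factor $p(\lambda,\beta)=|\beta I-A|+\mu_1\lambda|\beta I-\tilde A|$ is
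positive for $\lambda\ge0$ and can be dropped.

The number $\tau_i$ is the sum of the $i$-th powers of the reciprocal roots $z_t$
of $G$. By Hermite's theorem \cite[Ch.~4]{BPR}, for a real polynomial $u$ the
matrix $(\sum_tu(z_t)z_t^{i+l-2})_{i,l=1}^{\deg G}$ has signature
$\sum\mathrm{sign}\,u(z)$, where the sum runs over the distinct real values $z$
among the $z_t$. Taking $u=z$ and $u=z^2$ shows that the left side of (\ref{sig})
is twice the number of distinct positive roots.
\fin

\head{Remark 1.}
Let $r=1$, and rescale $\lambda$ so that $\mu_1=1$. Let $A$ be Hurwitz. For $n=2$,
$G$ is linear with positive coefficients, which gives \cite[Theorem 1]{MHH}.

For $n=3$, write $|sI-A|=s^3+\alpha_2s^2+\alpha_1s+\alpha_0$ and
$q=s^2+\tilde\alpha_1s+\tilde\alpha_0$. With primes marking the coefficients after
the shift by $\beta$,
\[
G=\tilde\alpha_1'\lambda^2+(\alpha_1'+\tilde\alpha_1'\alpha_2'-\tilde\alpha_0')\lambda
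+\alpha_1'\alpha_2'-\alpha_0' .
\]
If $q$ is Hurwitz, there is no shift. If $q(\beta)=0$, no coefficient of $G$ is
negative. In the remaining case $\beta=-\tilde\alpha_1/2$ and $\deg G\le1$. Hence
$G$ has a positive root exactly when one of the following holds:
\begin{align}
&\tilde\alpha_1>0,\quad\tilde\alpha_0>0,\quad
\alpha_1+\tilde\alpha_1\alpha_2-\tilde\alpha_0\le
-2\sqrt{\tilde\alpha_1(\alpha_1\alpha_2-\alpha_0)},\label{IIA}\\
&\tilde\alpha_1\le0,\quad\tilde\alpha_1^2<4\tilde\alpha_0,\quad
\tilde\alpha_0-\tilde\alpha_1^2+\tilde\alpha_1\alpha_2-\alpha_1>0.\label{IIB}
\end{align}
This is \cite[Theorem 2]{MHH}.

For $n=4$ we have $G=G_0+G_1\lambda+G_2\lambda^2+G_3\lambda^3$ with $G_0>0$ and, by
Lemma 2(c), a negative root. So there is a positive root exactly when all roots are
real and some coefficient is negative. Since $G_3\ge0$ by Lemma 2(b), this reads
\[
\min(G_1,G_2)<0,\qquad
G_1^2G_2^2+18G_0G_1G_2G_3\ge4G_0G_2^3+4G_1^3G_3+27G_0^2G_3^2 .
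\]
\fin

\subsection{Assignment of bands and dominant modes}
The following theorem is the main result. Its assumption of distinct coefficients
is empty for a single diffuser.

\head{Theorem 2.}
{\it Fix $n$ and $D$.

\noindent{\rm(a)} For every Hurwitz $A$, there are at most $S$ stationary bands and
at most $W_n$ wave bands.

\noindent{\rm(b)} Let $\mu_1,\dots,\mu_r$ be distinct. Take any pairwise disjoint
compact intervals in $(0,\infty)$, each labeled stationary or wave, with at most
$S$ of the first kind and at most $W_n$ of the second. Then there is a Hurwitz
matrix $A$, with $\tilde A$ Hurwitz, such that $U$ is exactly the union of these
intervals and each is a band of the prescribed kind. The growth rate is positive in
their interiors and zero at their endpoints.}

\head{Proof of (a).}
The polynomials $p(\cdot,0)$ and $\Delta[p]$ are positive just outside a band, so
each has an even number of roots in it. A stationary band thus contains at least
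two roots of $p(\cdot,0)$, whose degree is at most $r$. An endpoint of a wave band
is a root of $\Delta[p]$, so that band contains at least two such roots. Now apply
Lemma 2(c).
\fin

Part (b) is proved in Appendix A. The total number of available bands is
\begin{align}
M:=S+W_n=\Big\lfloor\frac{r(2n-r)}4\Big\rfloor .
\end{align}
To see this, let $\nu$ count the $i\le r$ with $n-i$ odd. Then
$4(S+W_n)=r(2n-r)-(r+2\nu-4S)$, and the last bracket is $0$, $1$ or $3$.
For $r=n$, the theorem assigns $2\lfloor n^2/4\rfloor$ endpoints, while
$\mathcal P_n$ has only $n(n+1)/2$ free coefficients.

\smallskip
We now return to the discrete modes, with no assumption on the length of the
domain. A run of a set $K\subset\mathbb N$ is a maximal subset of consecutive
integers.

\head{Corollary 1.}
{\it Fix $n$, $L>0$ and $D$ with distinct $\mu_1,\dots,\mu_r$. Let
$K\subset\mathbb N$ be non-empty.

\noindent{\rm(a)} $K$ is the set of dominant modes of some Type-I Turing unstable
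system if and only if it is a union of at most $M$ sets of the form $\{k\}$ or
$\{k,k+1\}$.

\noindent{\rm(b)} A finite $K$ is the set of unstable modes for some Hurwitz $A$ if
and only if it has at most $M$ runs.

\noindent In both cases the growth rates can be made positive on $K$ and negative
for all other modes.}

\head{Proof.}
In (b), every run lies between two stable modes, so different runs meet different
bands. Theorem 2(a) gives necessity.

In (a), let $\gamma\ge0$ be the dominant growth rate and replace $A$ by the Hurwitz
matrix $A-\gamma I$. Then $g(\lambda_k)=0$ for $k\in K$, and $g(\lambda_k)<0$
otherwise. Each $\lambda_k$ with $k\in K$ is a root of $p(\cdot,0)\Delta[p]$, so
$K$ is finite. Between the two modes adjacent to a run of length $\ell$, each of
the two factors has an even number of roots. Together they have at least
$2\lceil\ell/2\rceil$ roots there. Summing over the runs gives
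$\sum2\lceil\ell/2\rceil\le2S+2W_n$, which is the stated condition.

For sufficiency, partition $K$ into at most $M$ sets $\{k,\dots,k'\}$, with
$k'-k\le1$ in case (a). Apply Theorem 2(b) to the intervals
$[\lambda_k,\lambda_{k'}]$. The growth rates on $K$ are non-negative, and in case
(a) they are all zero. Since $\tilde A$ is Hurwitz, Lemma 2(a) shows that the
supremum of the other growth rates is negative. Finally, replace $A$ by
$A+\gamma I$ with a small $\gamma>0$.
\fin

\subsection{A single diffuser with given non-diffusers}
Let $r=1$ and $n\ge2$, and partition
\[
A=\begin{bmatrix}\tilde A&\bm b\\ \bm c&d\end{bmatrix}.
\]
It was suggested in \cite{MHH} that the conditions for $n=3$ be used to design the
diffuser around a given $\tilde A$. We solve this problem for every $n$ under a
controllability assumption, keeping $\bm b$ fixed as well.

\head{Theorem 3.}
{\it Fix $\mu_1>0$ and a controllable pair $(\tilde A,\bm b)$.

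\noindent{\rm(a)} Some $(\bm c,d)$ makes the system Type-I in the continuum sense
if and only if either $n\ge4$, or $n=3$ and
$\tilde\alpha_0>(\min\{\tilde\alpha_1,0\})^2$.

\noindent{\rm(b)} Let $\tilde A$ be Hurwitz, and let
$J_1,\dots,J_m\subset(0,\infty)$ be disjoint compact intervals with
$1\le m\le\lfloor(n-1)/2\rfloor$. For every sufficiently small $\varepsilon>0$, and
then every sufficiently small $\gamma\ge0$, there is $(\bm c,d)$ such that $A$ is
Hurwitz and
\[
\{\lambda\ge0\mid g(\lambda)\ge\gamma\}=\varepsilon J_1\cup\dots\cup\varepsilon J_m .
\]}

The proof is in Appendix B. In (b), take $\varepsilon=(\pi/L)^2$ and intervals
$[k^2,k'^2]$ as in the proof of Corollary 1. It follows that each set of modes
allowed by that corollary is obtained, for all large $L$, from the last row of $A$
alone. Some restriction on $\varepsilon$ is necessary. For $n=3$ and $\mu_1=1$, the
formula for $G$ in Remark 1 shows that the endpoints of a band add up to less than
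$\tilde\alpha_0/\tilde\alpha_1$.

\section{Examples with Several Dominant Modes}
In both examples $L=\pi$, so that $\lambda_k=k^2$.

\smallskip
We first make the modes $1$ and $3$ dominant with one diffuser. Corollary 1 says
that five molecules are needed. Take $\mu_1=1$ and
\[
A=\begin{bmatrix}
0&1&0&0&0\\0&0&1&0&0\\0&0&0&1&0\\-66&-11&-18&-1&1\\99&66&20&7&-2
\end{bmatrix}.
\]
Then
\[
p=s^5+3s^4+13s^3+27s^2+22s+33+\lambda(s^4+s^3+18s^2+11s+66),
\]
with $\Delta_2[p]=(\lambda-1)^2+11$ and $\Delta[p]=11(\lambda-1)^2(\lambda-9)^2$.
By the Li\'enard--Chipart criterion \cite{Gantmacher}, $p(\lambda,\cdot)$ is
Hurwitz for all $\lambda\ge0$ except $1$ and $9$. The rightmost poles at these two
values are $\pm j\sqrt3$ and $\pm j\sqrt{11}$. The matrix $\tilde A$ is Hurwitz
too. For $A+\gamma I$ with small $\gamma>0$, the modes $1$ and $3$ therefore grow
at rate $\gamma$, and all others decay.

\smallskip
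Next let $n=4$ and $(\mu_1,\mu_2)=(1,2)$, so that $S=1$ and $W_4=2$. With
$\chi=2(\lambda-25)^2$, Lemma 1 provides a matrix with
\[
p=(s^2+(3\lambda+1)s+\chi)(s^2+1152)+s(s^2+\chi).
\]
Here $p(\lambda,0)=2304(\lambda-25)^2$ and
$\Delta[p]=4(3\lambda+1)(\lambda-1)^2(\lambda-49)^2$. The same criterion shows that
the dominant modes are $1$, $5$ and $7$. Mode $5$ is stationary and the other two
oscillate. The root $-1/3$ is the one forced by Lemma 2(c).

\section{Conclusion}
We have extended the condition for Type-I Turing instability to any number of
molecules and diffusers. When the diffusers have distinct coefficients, we have
determined all bounded unstable sets and all sets of dominant modes. With one
diffuser on a long domain, any stable and controllable circuit of non-diffusers can
produce each of these sets of modes.

These results concern the linearization and place no sign constraints on the
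Jacobian. For repeated positive diffusion coefficients, Theorem 2(a) remains valid
but Theorem 2(b) can fail, as $D=\mu I$ shows. We have not classified that case.

\appendix
\section{Proof of Theorem 2(b)}
By Lemma 1 it suffices to construct a polynomial in $\mathcal P_n$. We build it by
attaching weakly damped oscillators one at a time. Oscillators whose frequency
depends on $\lambda$ come first (Step 1). We then correct the top form (Step 2) and
attach oscillators of constant frequency (Step 3).

\smallskip
To each prescribed interval $[t,t']$ associate the quadratic
$(\lambda-t)(\lambda-t')$. Call the stationary ones $\phi_i$ and the wave ones
$\psi_i$. Complete the lists to $\phi_1,\dots,\phi_S$ and
$\psi_1,\dots,\psi_{W_n}$ with different members of $\lambda^2+1,\lambda^2+2,\dots$.
All these quadratics are pairwise coprime, and none has a root in $(-\infty,0]$.
Put $\phi:=\phi_1\cdots\phi_S$. Let $\Lambda$ consist of $0$ and one point from
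each component of the complement of the intervals in $[0,\infty)$. All the
quadratics are positive on $\Lambda$.

Let $V_m$ be the space of real polynomials $v(\lambda,s)$ with total degree at most
$m-1$, degree at most $r$ in $\lambda$, and $v(\lambda,0)=0$. Let $\psi$ be a
product of some of the $\psi_i$. A real polynomial $p$ of total degree $m$, monic
of degree $m$ in $s$, is called {\it $\psi$-admissible} if
\begin{itemize}
\item[(A1)] $\psi$ divides $\Delta[p]$;
\item[(A2)] the map $V_m\to\R[\lambda]/(\psi)$, $v\mapsto\Delta[p+v]\bmod\psi$, has
a surjective derivative at $v=0$;
\item[(A3)] $p(\lambda,\cdot)$ is Hurwitz for every $\lambda\in\Lambda$.
\end{itemize}
Write $p=P(\lambda,s^2)+sQ(\lambda,s^2)$. For $\chi\in\R[\lambda]$ put
\[
P_\chi[p]:=P(\lambda,-\chi(\lambda)),\qquad Q_\chi[p]:=Q(\lambda,-\chi(\lambda)).
\]
If both vanish at $t\in\mathbb C$, then $s^2+\chi(t)$ divides $p(t,\cdot)$, and so
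$\Delta[p](t)=0$ by (F2).

\head{Lemma 3.}
{\it Let $p$ be $\psi$-admissible of degree $m$, and put $\rho:=\min(m,r)$. Let
$\delta$ be a product of $\rho$ of the $\psi_i$ that is coprime to $\Delta[p]$. Let
$\chi$ be positive on $\Lambda$, quadratic if $m<r$ and constant if $m\ge r$.
Suppose that $P_\chi[p]$ and $\chi Q_\chi[p]$ are coprime and that
\begin{align}
\deg P_\chi[p]\le\rho,\qquad\deg\chi Q_\chi[p]\le\rho+1,
\label{degs}
\end{align}
with at least one equality. Then $(s^2+\chi)p+V_{m+2}$ contains
$\psi\delta$-admissible polynomials arbitrarily close to $(s^2+\chi)p$.}

\head{Proof.}
For $v\in V_m$ and $x,y\in\R[\lambda]$ with $\deg x\le\rho$ and $\deg y\le\rho-1$,
put
\[
\hat p:=(s^2+\chi)(p+v)+\varepsilon(xs+ys^2).
\]
The degree bounds give $\hat p\in(s^2+\chi)p+V_{m+2}$. By (F2), $\Delta[\hat p]$
vanishes at $\varepsilon=0$. So
$\Delta[\hat p]=\varepsilon\Gamma(v,x,y,\varepsilon)$ for a polynomial map $\Gamma$
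with values in $\R[\lambda]$. We claim that
\begin{align}
\Gamma(v,x,y,0)=\Delta[p+v]\,\big(xP_\chi[p+v]+y\chi Q_\chi[p+v]\big).
\label{first}
\end{align}
This is a polynomial identity in $x$, $y$, $\chi$ and the coefficients of
$f=(p+v)(\lambda,\cdot)$. We may therefore check it for real numbers, with $f$
Hurwitz and $\chi=\omega^2>0$. The root of $\hat p$ near $j\omega$ is
\[
z=j\omega-\frac\varepsilon2\,\frac{x+j\omega y}{f(j\omega)}+O(\varepsilon^2),
\qquad f(j\omega)=P_\chi+j\omega Q_\chi .
\]
Hence $-z-\bar z=\varepsilon(xP_\chi+y\chi Q_\chi)/|f(j\omega)|^2+O(\varepsilon^2)$.
The product of the other factors in (F2) tends to $\Delta[f]\,|f(j\omega)|^2$.
This proves (\ref{first}).

The linear map $(x,y)\mapsto xP_\chi[p]+y\chi Q_\chi[p]$ takes values in the
polynomials of degree at most $2\rho$. On its kernel, coprimality gives
$P_\chi[p]\mid y$ and $\chi Q_\chi[p]\mid x$. The equality in (\ref{degs}) then
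forces $x=y=0$. Both spaces have dimension $2\rho+1$, so the map is bijective. Let
$(x_0,y_0)$ be the preimage of $\delta$. Then
$\Gamma(0,x_0,y_0,0)=\Delta[p]\delta$ is divisible by $\psi\delta$.

At this point, the derivative of $\Gamma$ in $(v,x,y)$ is
$\dot\Delta\,\delta+\Delta[p]\,\dot\delta$, where the dots denote the variations of
the two factors in (\ref{first}). Modulo $\psi$, the second term vanishes and
$\delta$ is invertible. By (A2), a variation of $v$ gives any residue modulo
$\psi$. A variation of $(x,y)$ leaves this residue unchanged and adds to
$\dot\delta$ any polynomial of degree at most $2\rho$. Since $\Delta[p]$ is
invertible modulo $\delta$, it gives any residue modulo $\delta$. By the Chinese
remainder theorem, the derivative is surjective modulo $\psi\delta$.

The implicit function theorem now gives solutions of
$\Gamma\equiv0\bmod\psi\delta$ with $(v,x,y)\to(0,x_0,y_0)$ as $\varepsilon\to0$,
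and the derivative stays surjective at them. For small $\varepsilon>0$ this is (A1)
for $\hat p$. It also gives (A2), because variations of $(v,x,y)$ change $\hat p$
by elements of $V_{m+2}$.

Finally let $\lambda\in\Lambda$. Then $m$ roots of $\hat p(\lambda,\cdot)$ are
close to those of $p(\lambda,\cdot)$. The other two have real part
\[
-\frac{\varepsilon\,\delta(\lambda)}{2\,|p(\lambda,j\sqrt{\chi(\lambda)})|^2}
+o(\varepsilon)<0 .
\]
This gives (A3).
\fin

\noindent{\bf Step 1: Oscillators with varying frequency.~}
Let $n_0\in\{r,r+1\}$ have the parity of $n$, so $n_0\le n$. Put
$m_0:=n_0-2S\in\{0,1,2\}$ and $m_i:=m_0+2i$. Split the desired top form as
\[
s^{n_0-r}\prod_i(s+\mu_i\lambda)=T+R_0,
\]
where $T$ is even and $R_0$ is odd in $\lambda$. The argument of
$\prod_i(1+j\mu_it)$ increases from $0$ to $r\pi/2$ on $t>0$. So the real part of
this product, an even polynomial of degree $2S$, has $S$ distinct positive roots
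$t_i$. With the distinct numbers $\kappa_i:=t_i^{-2}$ we obtain
\[
T=s^{m_0}\prod_{i=1}^S(s^2+\kappa_i\lambda^2).
\]
Put $\chi_i:=\kappa_i\phi_i$. By induction on $i$,
\begin{align}
2\sum_{h=1}^im_{h-1}=\binom{m_i}2-\Big\lfloor\frac{m_i}2\Big\rfloor
=2\sum_{t=0}^{m_i-1}\Big\lfloor\frac t2\Big\rfloor .
\label{count}
\end{align}
For $i=S$ this equals $2W_{n_0}$.

We choose $\delta_1,\dots,\delta_S$ in turn. Each $\delta_h$ is to be a product of
$m_{h-1}$ unused quadratics from the list $\psi_1,\dots,\psi_{W_n}$, with
\begin{align}
\delta_h\ \text{coprime to}\ \chi_i-\chi_l\qquad\text{for all }h\le i<l\le S .
\label{avoid}
\end{align}
This choice is possible. Each $\chi_i-\chi_l$ is a non-zero quadratic, so it
excludes at most two members of the list. At stage $h$, the number excluded is thus
at most $\sum_{l>h}2(l-h)\le\sum_{l>h}m_{l-1}$. By (\ref{count}), at least
$m_{h-1}+\sum_{l>h}m_{l-1}$ members are still unused.

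Let $p_0$ be $1$, $s+1$ or $s^2+s+1+\lambda$, according as $m_0$ is $0$, $1$ or
$2$. We construct $p_1,\dots,p_S$ so that, for $0\le i\le S$:
\begin{itemize}
\item[(B1)] $p_i$ is $\delta_1\cdots\delta_i$-admissible, its top form is
$s^{m_0}\prod_{h\le i}(s^2+\kappa_h\lambda^2)$, and
$p_i(\lambda,0)=p_0(\lambda,0)\chi_1\cdots\chi_i$;
\item[(B2)] $\Delta[p_i]$ is a non-zero constant times $\delta_1\cdots\delta_i$;
\item[(B3)] $P_{\chi_l}[p_i]$ and $Q_{\chi_l}[p_i]$ have no common complex root,
for each $l>i$.
\end{itemize}
These hold for $i=0$, since $\Delta[p_0]=1$ and one of $P,Q$ equals $1$.

Suppose they hold for $i-1$. We check the hypotheses of Lemma 3 for $p=p_{i-1}$,
$\chi=\chi_i$, $\delta=\delta_i$ and $m=\rho=m_{i-1}<r$. By (B2), $\delta$ is
coprime to $\Delta[p]$. At a root $t$ of $\chi$ we have $P_\chi[p](t)=p(t,0)\ne0$
by (B1). With (B3), this shows that $P_\chi[p]$ and $\chi Q_\chi[p]$ are coprime.
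The bounds (\ref{degs}) hold because $p$ has total degree $m$. The top form of $p$
has the parity of $m$ in $s$ and does not vanish at
$(\lambda,s)=(1,j\sqrt{\kappa_i})$. Hence the first bound is an equality for even
$m$, and the second for odd $m$.

Lemma 3 gives $p_i$ satisfying (B1), as close to $(s^2+\chi_i)p_{i-1}$ as we wish.
Its top form is even in $\lambda$, so its coefficient $c_\ell(\lambda)$ has degree
at most $\ell-1$ for odd $\ell$. By (F4),
$\deg\Delta[p_i]\le\binom{m_i}2-\lfloor m_i/2\rfloor$. Together with (\ref{count}),
(A1) and (A3), this gives (B2).

By (B2), a common root in (B3) must be one of the finitely many roots of
$\delta_1\cdots\delta_i$. For the polynomial $(s^2+\chi_i)p_{i-1}$, the pair in
(B3) is
\[
(\chi_i-\chi_l)\,\big(P_{\chi_l}[p_{i-1}],\,Q_{\chi_l}[p_{i-1}]\big).
\]
It is non-zero at each of those roots, by (\ref{avoid}) and the induction
hypothesis. So (B3) holds when $p_i$ is close enough. This completes the induction.

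\head{Step 2: Correction of the top form.}
Let $\psi:=\delta_1\cdots\delta_S$. If $n_0=r$ is odd, obtain $R$ from $R_0$ by
replacing the term $\mu_1\cdots\mu_r\lambda^r$ with
$\mu_1\cdots\mu_r\lambda\phi(\lambda)$. In all other cases $R_0(\lambda,0)=0$, and
we put $R:=R_0$. Then $R$ has top form $R_0$ and contains only powers
$s^{n_0-\ell}$ with $\ell$ odd.

By (A2) and the implicit function theorem, for small $\theta>0$ there is
$v_\theta\in V_{n_0}$, tending to zero with $\theta$, such that
$p_S+v_\theta+\theta R$ satisfies (A1). Conditions (A2) and (A3) are open, so this
polynomial is $\psi$-admissible. Its top form is $T+\theta R_0$.

Fix such a $\theta$, and divide every coefficient $c_\ell(\lambda)$ of odd index by
$\theta$. This linear operation maps $V_{n_0}$ onto itself. By (F4), it multiplies
each Hurwitz determinant by a positive constant. It therefore preserves
(A1)--(A3), and it turns the top form into $T+R_0$. The result has the following
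property with $m=n_0$:
\begin{itemize}
\item[(C)] $p\in\mathcal P_m$ is $\psi$-admissible for a product $\psi$ of $W_m$ of
the $\psi_i$, and $p(\lambda,0)/\phi(\lambda)$ is a polynomial of degree $r-2S$
with positive coefficients.
\end{itemize}
For the last assertion, note that the quotient is a positive constant when $r$ is
even. For odd $r$, it is a positive multiple of $1+\lambda$ if $m_0=2$, and it is
$\theta^{-1}\kappa_1\cdots\kappa_S+\mu_1\cdots\mu_r\lambda$ if $m_0=1$.

\head{Step 3: Oscillators with constant frequency.}
Suppose that (C) holds for $m$. The factor $\psi$ accounts for $2W_m$ roots of
$\Delta[p]$ outside $(-\infty,0)$. Lemma 2 then shows that
\begin{align}
\deg\Delta[p]=N_m,\quad\text{and all roots of }\Delta[p]/\psi\text{ are negative.}
\label{exhaust}
\end{align}
If $m<n$, let $\delta$ be a product of $r=W_{m+2}-W_m$ unused $\psi_i$. It is
coprime to $\Delta[p]$ by (\ref{exhaust}).

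For a constant $\chi>0$, both $P_\chi[p]$ and $Q_\chi[p]$ have degree at most $r$.
The first has degree exactly $r$ for small $\chi$, because $p(\lambda,0)$ does. A
common root $t$ would be a root of $\Delta[p]$ such that $s^2+\chi$ divides
$p(t,\cdot)$. This happens for only finitely many $\chi$. So Lemma 3 applies for a
suitable $\chi$ and gives (C) for $m+2$. Repeating, we reach $m=n$.

\head{Step 4: Identification of the bands.}
Lemma 1 gives a matrix $A$ with the polynomial $p$ just constructed. It is Hurwitz
because $0\in\Lambda$. By (C) and (\ref{exhaust}), on $[0,\infty)$ the polynomial
$p(\cdot,0)$ has the sign of $\phi$, and $\Delta[p]$ has the sign of
$\psi_1\cdots\psi_{W_n}$.

In the interior of a prescribed interval one of them is negative, so $g>0$ there.
On a component of the complement both are positive, so no root meets the imaginary
axis. The component contains a point of $\Lambda$, and hence $g<0$ on all of it. At
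an endpoint one of the two polynomials vanishes, so $g\ge0$, and continuity gives
$g=0$. Exactly the stationary intervals contain roots of $p(\cdot,0)$.

By Lemma 2(a), no root of $q$ has positive real part. We have $q(0)\ne0$ because
$\deg p(\cdot,0)=r$, and $\Delta[q]\ne0$ by (\ref{exhaust}) and Lemma 2(b). Hence
$\tilde A$ is Hurwitz.
\fin

\section{Proof of Theorem 3}
After rescaling $\lambda$ we may take $\mu_1=1$. Then $p=f+\lambda q$, where
\[
f(s)=|sI-A|=(s-d)q(s)-\bm c\,\mathrm{adj}(sI-\tilde A)\,\bm b .
\]
By controllability, the entries of $\mathrm{adj}(sI-\tilde A)\bm b$ form a basis of
the polynomials of degree at most $n-2$. So $f$ can be any real monic polynomial of
degree $n$.

\head{Part (a).}
Remark 1 excludes $n=2$. For $n=3$ and Hurwitz $A$, each of (\ref{IIA}) and
(\ref{IIB}) implies the stated inequality, since $\alpha_1,\alpha_2>0$. Conversely,
if that inequality holds, then $f=(s+\eta)^3$ satisfies one of them for small
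$\eta>0$.

Let $n\ge4$. After the substitution $z=\ell^{-1/(n-1)}y$, the polynomial
$(z+1)^n+\ell z^{n-1}$ tends to $1+y^{n-1}$ as $\ell\to\infty$. The limit has the
root $e^{j\pi/(n-1)}$, whose real part is positive. So we can fix $\ell>0$ such that
$(z+1)^n+\ell z^{n-1}$ has a root with positive real part.

Now take $f=(s+\eta)^n$. As $\eta\to\infty$, the polynomial
$\eta^{-n}p(\eta\ell,\eta z)$ tends to $(z+1)^n+\ell z^{n-1}$. Hence
$g(\eta\ell)>\beta$ for large $\eta$. As in the proof of Theorem 1, the system is
Type-I.

\head{Part (b).}
Put $W:=\lfloor(n-1)/2\rfloor$. We first make $W$ branches of the root locus touch
the imaginary axis at $\lambda=0$, and then move them independently.

Let $w(s):=s+\eta$ for odd $n$ and $w(s):=s^2+s+\eta$ for even $n$, where
$0<\eta<q(0)/q'(0)$. Let $\vartheta(\omega)$ be the continuous argument of
$q(j\omega)/w(j\omega)$ with $\vartheta(0)=0$. Then $\vartheta'(0)<0$ and
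$\vartheta(\infty)=(W-\frac12)\pi$. So on $(0,\infty)$, counting multiplicity,
$\vartheta$ takes each of the values $0,\pi,\dots,(W-1)\pi$ an odd number of times.
It takes any other multiple of $\pi$ an even number of times.

These points are the positive roots of $\im[q(j\omega)w(-j\omega)]$. This is an odd
polynomial of degree at most $2W+3$, so there are at most $W+1$ of them. Hence
there are exactly $W$, say $\omega_1,\dots,\omega_W$, and $\vartheta'(\omega_i)>0$
at each.

Consider the family
\[
f(s)=w(s)\prod_{i=1}^W\big((s-\sigma_i)^2+\nu_i^2\big)
\]
near the base point $\sigma_i=0$, $\nu_i=\omega_i$, where we call it $f_0$. Let
$g_i(\lambda)$ be the real part of the root of $f+\lambda q$ near $j\omega_i$. It
is analytic in $(\lambda,\sigma,\nu)$ for small $\lambda$.

The product above is real on the imaginary axis at the base point, and
$\vartheta(\omega_i)\in\pi\mathbb Z$. Therefore
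\[
(f_0/q)(j\omega_i+j\zeta)
=a_i\zeta\big(1+(b_i-j\vartheta'(\omega_i))\zeta+O(\zeta^2)\big)
\]
with real $a_i\ne0$ and real $b_i$. Setting this equal to $-\lambda$ gives, at the
base point,
\begin{align}
g_i(\lambda)=-\vartheta'(\omega_i)\,a_i^{-2}\lambda^2+O(\lambda^3).
\label{touch}
\end{align}
We can thus fix $\lambda_*>0$ and a neighborhood of the base point with three
properties. Each $g_i$ is strictly concave on $[0,\lambda_*]$. The roots coming
from $w$ have negative real part on that interval. The polynomial $f+\lambda_*q$ is
Hurwitz.

The curve $(f_0/q)(j\omega)$, $\omega\in\R$, meets the real axis only at $0$ and at
$f_0(0)/q(0)>0$. Its imaginary part tends to $\pm\infty$ as $\omega\to\pm\infty$.
So it has positive distance from $(-\infty,-\lambda_*]$. Since $\deg(f-f_0)\le\deg q$,
the function $(f-f_0)/q$ is uniformly small on the imaginary axis. After shrinking
the neighborhood, $f+\lambda q$ thus has no imaginary root for
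$\lambda\ge\lambda_*$. It is then Hurwitz for all these $\lambda$.

Write $J_i=[t_i,t_i']$, and impose the $2W$ equations
\begin{align*}
&g_i(\varepsilon t_i)=\gamma,\qquad
\int_0^1g_i'\big(\varepsilon t_i+u\varepsilon(t_i'-t_i)\big)\,du=0&&(i\le m),\\
&g_i(0)=-\varepsilon,\qquad g_i'(0)=0&&(i>m).
\end{align*}
At $\varepsilon=\gamma=0$ they reduce to $g_i(0)=g_i'(0)=0$, which the base point
satisfies by (\ref{touch}).

We have $g_i(0)=\sigma_i$. For $\sigma=0$, the number
$g_i'(0)=-\re[q(j\nu_i)/f'(j\nu_i)]$ is $\sin\vartheta(\nu_i)$ times a smooth
non-vanishing function of $\nu$. Its Jacobian in $\nu$ at the base point is
therefore diagonal and invertible. The full Jacobian in $(\sigma,\nu)$ is block
triangular and invertible. By the implicit function theorem, the equations have a
solution depending continuously on small $(\varepsilon,\gamma)$.

Let $\varepsilon>0$ and $\gamma\ge0$ be small. For $i\le m$, strict concavity shows
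that the subset of $[0,\lambda_*]$ where $g_i\ge\gamma$ is exactly
$\varepsilon J_i$. For $i>m$ it gives $g_i\le-\varepsilon$ on $[0,\lambda_*]$. This
proves the formula for $\{g\ge\gamma\}$. When $\gamma=0$, the formula shows that
$g(0)<0$. By continuity, $A$ remains Hurwitz for small $\gamma>0$.
\fin

\end{document}
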